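# HIGHER-ORDER NECESSARY CONDITIONS FOR BANACH-VALUED EQUALITY CONSTRAINTS WITH CORRECTIONS OF ORDER $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernstein's abstract multiplier rule allows finitely many equality constraints. It is extended here to an equality constraint with values in a Banach space, for convex sets of variations of finite codimension. Modulo a finite-dimensional subspace, the rescaled constraint is assumed to be a sum of two terms. The first can be moved by $t^p$ in any direction, continuously in parameters, by a step of length $t$. The second is small and continuous, and its Kuratowski measure of noncompactness on $t$-neighborhoods of compact sets is at most $\kappa t^p$. The rule holds if $\kappa<4^{-p}$. For finitely many equality constraints the added hypotheses are void. For every integer $p\ge2$ the constant $4^{-p}$ is best possible, and the linearized constraint may vanish or have nonclosed range. Under corresponding hypotheses, necessary conditions of order $n\ge p$ follow for data that have an $n$th-order expansion only at the solution.

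**Key words.** higher-order necessary conditions, operator equality constraint, measure of noncompactness, nonclosed range

## 1. Introduction

The problem studied here, denoted by OP, is to minimize $\phi_0(e)$ under the constraints
$$e\in E,\qquad \tilde\phi(e)\in\tilde Z,\qquad \psi(e)=0.\tag{1.1}$$
The set $E$ is arbitrary. The maps $\phi_0$ and $\tilde\phi$ take values in real topological vector spaces $\mathscr Z_0$ and $\tilde{\mathscr Z}$. Closed convex cones $Z_0\ne\mathscr Z_0$ and $\tilde Z\ne\tilde{\mathscr Z}$ with nonempty interior play the part of nonpositive orthants. The map $\psi$ takes values in a real Banach space $\mathscr W$. An element satisfying (1.1) is feasible. A feasible $\bar e$ solves OP if no feasible $e$ has $\phi_0(e)-\phi_0(\bar e)\in\operatorname{int}Z_0$.

For $\mathscr W=\mathbb R^k$, Bernstein [4], building on Neustadt [20], proved a multiplier rule that yields necessary conditions of every order. It requires approximations at $\bar e$ only, together with continuity of $\psi$ along simplices of variations. Brouwer's theorem then produces feasible points. Fixed point arguments also underlie Halkin's rule [13] and the recent covering theorems in [5, Thm. 3.4] and [21], again with finite-dimensional targets.

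Brouwer's theorem fails in infinite dimensions, and three substitutes are in common use.

1. The Lyusternik–Graves iteration [12] gives higher-order conditions for smooth constraints whose derivative has closed range [2], [16]. The theories in [1] and [15] replace the derivative by a linear operator built from higher derivatives.
2. Variational principles give first-order rules under finite codimensionality [17], [18], and higher-order inverse mapping theorems [9]. They use variations of the map at points near $\bar e$.
3. The theorems of Schauder and Darbo [7] tolerate merely continuous perturbations. Gel'man [10], [11] treats compact perturbations of a linear surjection, and perturbations that are condensing with respect to it.

Our aim is to extend the Main Theorem of [4] to Banach-valued constraints in a way that allows both a merely continuous remainder and a linearization with nonclosed range.

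The following situation is typical. Let $\psi_2$ be a bounded symmetric bilinear map on a Hilbert space, and let $v_j$ be a bounded sequence with $\psi_2(x,v_j)\to0$ for all $x$ and $\psi_2(v_j,v_j)\to w$. From any starting point, a step $tv_j$ changes $\psi_2(x,x)$ by approximately $t^2w$. Corrections of this kind are familiar from Nash's iteration [19] and from S. Brown's technique in operator theory [3]. They may fill a ball even if the derivative is compact everywhere.

The difficulty is to preserve solvability when a remainder is added. Stability theorems for covering of order $p$, such as [6], require a Hölder perturbation of exponent $p$. For $p>1$, such a map is constant on convex sets. We impose the exponent $p$ only on the measure of noncompactness of the remainder, a condition that every compact map satisfies.

The Main Theorem is stated in § 2 and proved in § 3. It contains the theorem of [4] as the case $\dim\mathscr W<\infty$. Section 4 specializes it to problems with a Taylor expansion at $\bar e$, and § 5 verifies the hypotheses for smooth remainders and in Hilbert space. Section 6 shows that, for integers $p\ge2$, the constant $4^{-p}$ cannot be increased and that corrections over simplices of bounded dimension do not suffice.

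We close this section with notation. The closed unit ball of a normed space is $\mathbb B$, the standard $m$-simplex is $\Delta^m$, and $\operatorname{cone}V=\{\alpha v:\alpha>0,\ v\in V\}$. Simplices carry the topology of their barycentric coordinates. In a metric space, $C^t=\{u:\operatorname{dist}(u,C)\le t\}$.

The Kuratowski measure $\chi(D)$ is the infimum of the numbers $s$ such that finitely many sets of diameter at most $s$ cover $D$. It is monotone, subadditive and absolutely homogeneous. It vanishes on relatively compact sets, does not increase under nonexpansive maps, and satisfies $\chi(D\cup D')=\max\{\chi(D),\chi(D')\}$.

## 2. The Main Theorem

We normalize $\phi_0(\bar e)=0$ and put $\mathscr Z=\mathscr Z_0\times\tilde{\mathscr Z}$, $Z=Z_0\times\tilde Z$ and $\phi=(\phi_0,\tilde\phi)$. The second factor is dropped if there is no inequality constraint. The projections of $\mathscr Z\times\mathscr W$ onto its factors are $\pi_\phi$ and $\pi_\psi$. The set of continuous linear functionals that are nonpositive on $Z$ is $Z^\ominus$.

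**Definition 2.1.** Let $S$ be a simplex, $(U,d)$ a complete metric space with base point $o$, $\mathscr V$ a Banach space and $p\ge1$. A continuous map $L:S\times U\to\mathscr V$ with $L(\cdot,o)=0$ is a *corrector of order $p$* if it has the following property. Suppose that $P$ is a compact metric space, $0<t\le1$, and that $h:P\to S$, $\xi:P\to U$ and $w:P\to\mathscr V$ are continuous, with $d(\xi,o)\le1-t$ and $|w|\le t^p$ on $P$. Then there is a continuous $\xi':P\to U$ with
$$d(\xi',\xi)\le t,\qquad L(h,\xi')=L(h,\xi)+w\quad\text{on }P.$$

**Main Condition (MC).** There are a feasible $\bar e$, a vector $Y\in Z$, a convex set $K\subset\mathscr Z\times\mathscr W$, a subspace $\mathscr W_0\subset\mathscr W$ of finite dimension $k\ge0$, and numbers $p\ge1$ and $0\le\kappa<4^{-p}$ for which (a) and (b) hold. Here $Q:\mathscr W\to\mathscr W/\mathscr W_0$ is the quotient map.

(a) For some bounded $K_1\subset K$, the set $Q\pi_\psi K_1$ is a neighborhood of $0$.

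(b) Let $N$ be a neighborhood of $0$ in $\mathscr Z$, let $\eta,\sigma>0$, and let $S\subset K$ be a $k$-simplex such that
$$\pi_\psi S\subset\mathscr W_0\text{ is a neighborhood of }0\text{ in }\mathscr W_0,\tag{2.1}$$
$$\sigma(\phi(\bar e)+Y)+\pi_\phi S\subset\operatorname{int}Z.\tag{2.2}$$
Then there are nonzero numbers $\gamma,\delta$, a map $A:\mathscr Z\to\mathscr Z$, a corrector $L:S\times U\to\mathscr W/\mathscr W_0$ of order $p$, and a map $\Theta:S\times U\to E$ with the following properties, where $R=\delta\,Q\circ\psi\circ\Theta-L$ and $(h,u)$ ranges over $S\times U$:
$$A^{-1}(\operatorname{int}Z)\subset\operatorname{int}Z,\tag{2.3}$$
$$A\circ\phi\circ\Theta(h,u)\in\sigma(\phi(\bar e)+Y)+\pi_\phi S+Z+N,\tag{2.4}$$
$$\psi\circ\Theta\text{ is continuous},\tag{2.5}$$
$$|\gamma\,\psi\circ\Theta(h,u)-\pi_\psi h|<\eta,\tag{2.6}$$
$$|R(h,u)|\le2^{-p},\tag{2.7}$$
$$\chi(R(S\times C^t))\le\kappa t^p\quad\text{for all compact }C\subset U\text{ and all }t>0.\tag{2.8}$$

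**Main Theorem (MT).** *Assume MC. If $\bar e$ solves OP, then some $l=(l_\phi,l_\psi)\in\mathscr Z^*\times\mathscr W^*$ satisfies*
$$l\ne0,\qquad l_\phi\in Z^\ominus,\qquad l_\phi(\phi(\bar e)+Y)=0,\qquad l(h)\ge0\quad(h\in K).\tag{2.9}$$

*Remark 2.1.* Let $\mathscr W=\mathscr W_0=\mathbb R^k$ and $U=\{o\}$. The quotient is zero, so (a) says only that $K\neq\varnothing$, and $L=R=0$ meets all the requirements on these maps. What remains, (2.1)–(2.6), is the Main Condition of [4], and (2.9) is the conclusion obtained there.

*Remark 2.2.* Condition (a) is a finite codimensionality condition in the spirit of [17] and [18]. It concerns all of $K$, which may contain variations of higher order. It therefore need not restrict the range of the first derivative of $\psi$.

## 3. Proof of the Main Theorem

The first two lemmas carry the separation argument of [4] over to the present setting. The third reduces the equality constraint to an equation on a compact convex set.

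**Lemma 3.1.** *Let $\mathscr V_0$ be a finite-dimensional subspace of a normed space $\mathscr V$. Let $H\subset\mathscr Z\times\mathscr V$ be convex, and suppose that $\pi_\psi H_1+\mathscr V_0$ is a neighborhood of $0$ for some bounded $H_1\subset H$. Then every continuous linear functional on $\mathscr Z\times\mathscr V_0$ that is nonnegative on $H\cap(\mathscr Z\times\mathscr V_0)$ has a continuous linear extension that is nonnegative on $H$.*

*Proof.* Let $\bar l$ be any continuous linear extension, and put
$$g(w)=\inf\{\bar l(h):h\in\operatorname{cone}H,\ \pi_\psi h-w\in\mathscr V_0\}.$$
The hypothesis on $H_1$ shows that $g<\infty$ and that $g$ is bounded above near $0$. If $h$ and $h'$ compete for $g(w)$ and $g(-w)$, then $h+h'$ lies in $\operatorname{cone}H$ and in $\mathscr Z\times\mathscr V_0$, so $\bar l(h+h')\ge0$. Thus $g$ is finite. It is sublinear and vanishes on $\mathscr V_0$.

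The Hahn–Banach theorem gives a linear $f\le g$. This $f$ is continuous and vanishes on $\mathscr V_0$, and $\bar l-f\circ\pi_\psi$ is the required extension. $\square$

**Lemma 3.2.** *Assume part* (a) *of MC. If no $l$ satisfies* (2.9)*, then some $k$-simplex $S\subset K$ and some $\sigma>0$ satisfy* (2.1) *and* (2.2).

*Proof.* By (a), the convex set $K_0=K\cap(\mathscr Z\times\mathscr W_0)$ is nonempty. If $0$ were not interior to $\pi_\psi K_0$ in $\mathscr W_0$, a nonzero $f\in\mathscr W_0^*$ would be nonnegative on that set. Lemma 3.1 would extend $(0,f)$ to a solution of (2.9). Hence $\pi_\psi K_0$ contains a $k$-simplex that is a neighborhood of $0$. Lifting its vertices gives a $k$-simplex $S_0\subset K_0$ satisfying (2.1).

Put $\bar z=\phi(\bar e)+Y$. Suppose that the nonempty convex set $\{z:(z,0)\in K\}$ misses the open convex cone $\operatorname{int}Z-\operatorname{cone}\{\bar z\}$. Then a nonzero $l_\phi\in\mathscr Z^*$ is nonnegative on the former and nonpositive on the latter. Since $\bar z\in Z$, we obtain $l_\phi\in Z^\ominus$ and $l_\phi(\bar z)=0$. Apply Lemma 3.1 first with $(\mathscr V,\mathscr V_0,H,H_1)=(\mathscr W_0,\{0\},K_0,S_0)$ and then with $(\mathscr W,\mathscr W_0,K,K_1)$. This again produces a solution of (2.9).

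There are therefore $(z,0)\in K$ and $\sigma'>0$ with $z+\sigma'\bar z\in\operatorname{int}Z$. For small $\varepsilon>0$, take $S=(1-\varepsilon)(z,0)+\varepsilon S_0$ and $\sigma=(1-\varepsilon)\sigma'$. $\square$

**Lemma 3.3.** *Let $L:S\times U\to\mathscr V$ be a corrector of order $p$. Let $R:S\times U\to\mathscr V$ satisfy* (2.7) *and* (2.8) *with $\kappa<4^{-p}$. Then there are nonempty compact convex sets $B_j\subset2^{-jp}\mathbb B$, $j\ge1$, with product $B=\prod_jB_j$, and a continuous map $\xi:S\times B\to U$ such that, for all $(h,b)\in S\times B$,*
$$L(h,\xi(h,b))=\sum_jb_j,\qquad -R(h,\xi(h,b))\in\Big\{\sum_jb_j':b'\in B\Big\}.\tag{3.1}$$

*Proof.* We construct continuous maps $\xi_j$ from $P_j=S\times B_1\times\dots\times B_j$ into $U$ with
$$d(\xi_j,o)\le1-2^{-j},\qquad L(h,\xi_j)=b_1+\dots+b_j.\tag{3.2}$$
Start with $P_0=S$ and $\xi_0=o$. Given $\xi_j$, let $D_j$ be the image under $R$ of $S\times(\xi_j(P_j))^{2^{-j}}$. The construction will give $d(\xi_j,\xi_{j-1})\le2^{-j}$, so that $D_j\subset D_{j-1}$ for $j\ge1$.

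By (2.8), $\chi(D_j)<2^{-(j+2)p}$. Hence $D_j$ has a finite partition $\mathscr P_j$ into nonempty sets of diameter at most $2^{-(j+2)p}$. For $j\ge1$, refine it so that each member lies in a member of $\mathscr P_{j-1}$. Mark one point in each member.

Let $B_{j+1}$ be the intersection of $2^{-(j+1)p}\mathbb B$ with the span of all the points marked so far. This set is compact, convex and symmetric. Apply Definition 2.1 on $P_{j+1}$ with $\xi=\xi_j$, $t=2^{-j-1}$ and $w=b_{j+1}$. The result is a map $\xi_{j+1}$ satisfying (3.2) and $d(\xi_{j+1},\xi_j)\le2^{-j-1}$.

Since $U$ is complete, the $\xi_j$ converge uniformly on $S\times B$ to a continuous $\xi$ with $d(\xi,\xi_j)\le2^{-j}$. Continuity of $L$ gives the first part of (3.1).

For the second part, note that $w=R(h,\xi(h,b))$ belongs to every $D_j$. Let $f_j$ be the marked point of the member of $\mathscr P_j$ containing $w$. Then $f_j\to w$, and $f_0\in B_1$ by (2.7). For $j\ge1$, the points $f_j$ and $f_{j-1}$ lie in the same member of $\mathscr P_{j-1}$. Thus $|f_j-f_{j-1}|\le2^{-(j+1)p}$, and $f_j-f_{j-1}\in B_{j+1}$. The identity $w=f_0+\sum_{j\ge1}(f_j-f_{j-1})$ and the symmetry of the $B_j$ finish the proof. $\square$

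We shall use Fan's theorem [8]. It states that a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.

*Proof of MT.* Suppose that no $l$ satisfies (2.9), and take $S$ and $\sigma$ from Lemma 3.2. Since $S$ has finitely many vertices and $\operatorname{int}Z$ is open and convex, we can choose $N$ with
$$\sigma(\phi(\bar e)+Y)+\pi_\phi S+N\subset\operatorname{int}Z.$$
Let $J$ be a bounded projection of $\mathscr W$ onto $\mathscr W_0$, and choose $\eta>0$ with $J(\eta\mathbb B)\subset\pi_\psi S$. Take the objects supplied by part (b) of MC. Because $Z+\operatorname{int}Z\subset\operatorname{int}Z$, (2.3) and (2.4) give
$$\phi\circ\Theta(S\times U)\subset\operatorname{int}Z.\tag{3.3}$$

Take $B$ and $\xi$ from Lemma 3.3, and write $e(h,b)=\Theta(h,\xi(h,b))$. Assign to $(h,b)\in S\times B$ the set of all $(h',b')\in S\times B$ such that
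$$\pi_\psi h'=J\big(\pi_\psi h-\gamma\psi(e(h,b))\big),\qquad \sum_jb'_j=-R(h,\xi(h,b)).$$
This set is convex, and it is nonempty by (2.6) and (3.1). All the maps involved are continuous, so the graph is closed. In barycentric coordinates, $S\times B$ is a compact convex subset of $\mathbb R^{k+1}\times(\mathscr W/\mathscr W_0)^{\mathbb N}$. Hence there is a fixed point $(h,b)$.

Put $e=e(h,b)$. The first equation gives $J\psi(e)=0$. The second, together with (3.1), gives $Q\psi(e)=0$. Therefore $\psi(e)=0$. By (3.3), $e$ is feasible and $\phi_0(e)\in\operatorname{int}Z_0$, so $\bar e$ does not solve OP. $\square$

## 4. A specialization of the Main Theorem

We now construct the corrector from a Taylor polynomial. Throughout this section, $\mathscr Z$ is a Banach space and $E$ is a closed convex subset of a Banach space $\mathscr X$. The element $\bar e$ is feasible, $\psi$ is continuous on $E$ near $\bar e$, and $1\le p\le n$ are integers. Put $M=\mathbb B\cap(E-\bar e)$. We assume that
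$$(\phi,\psi)(\bar e+x)=T(x)+o(|x|^n)\quad(x\in M,\ x\to0),\qquad T(x)=\sum_{i=0}^n\Phi_i(x,\dots,x),\tag{4.1}$$
where $\Phi_i$ is bounded, symmetric and $i$-linear. The remainder of the equality constraint is $r(x)=\psi(\bar e+x)-\pi_\psi T(x)$.

**Definition 4.1.** A closed bounded convex set $\Omega\subset\mathscr Z\times\mathscr W$ containing $0$ is *free of order $p$* if for each $\varepsilon>0$ there is $\tau_0>0$ with the following property. For every compact $F\subset\tau_0\mathbb B$, every $t\in(0,\tau_0]$, every $m\ge0$ and all $a_0,\dots,a_m\in\Omega$, there is a continuous $v:\Delta^m\to M$ such that
$$\Big|T(x+tv(\mu))-T(x)-t^p\sum_i\mu_ia_i\Big|\le\varepsilon t^p,\qquad x\in F,\ \mu\in\Delta^m.\tag{4.2}$$

This is a version, over simplices, of Frankowska's higher-order variations [9]. It involves only the polynomial $T$.

Two constants are attached to these data. Let $\rho\in[0,\infty]$ be the supremum of the numbers $s\ge0$ such that $s\mathbb B\subset\pi_\psi\Omega+C$ for some compact $C\subset\mathscr W$. Let $\kappa_p\in[0,\infty]$ be the infimum of the numbers $s\ge0$ for which there is $\tau_1>0$ with
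$$\chi\big(r(F^t\cap M\cap\tau_1\mathbb B)\big)\le st^p\quad\text{for all compact }F\subset\mathscr X\text{ and all }t>0.\tag{4.3}$$

**Condition 4.1.** The assumptions above hold, $\Omega$ is free of order $p$, and
$$\kappa_p<4^{-p}\rho.\tag{4.4}$$

For $y_1,\dots,y_{n-1}\in\operatorname{cone}M$, put $y(\alpha)=\sum_i\alpha^iy_i$ and write $T(y(\alpha))=\sum_{i\ge0}\alpha^ic_i$. Following Lempio and Zowe [16], we call $(y_1,\dots,y_{n-1})$ *critical* if
$$\pi_\psi c_i=0,\qquad\pi_\phi c_i\in Z+\operatorname{span}\{\pi_\phi c_0,\dots,\pi_\phi c_{i-1}\},\qquad1\le i<n.\tag{4.5}$$
The zero tuple is always critical.

**Theorem 4.1.** *Assume Condition 4.1, and let $\bar e$ solve OP. For each critical tuple there is a nonzero $l\in\mathscr Z^*\times\mathscr W^*$ with $l_\phi\in Z^\ominus$ such that*
$$l(\Phi_1x)\ge0\quad(x\in M),\qquad l(a)\ge0\quad(a\in\Omega),\tag{4.6}$$
$$l(c_0)=\dots=l(c_{n-1})=0,\qquad l(c_n)\ge0.\tag{4.7}$$

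*Remark 4.1.* If $\dim\mathscr W<\infty$, then $\kappa_p=0$ and $\rho=\infty$, even for $\Omega=\{0\}$. For $n=2$ and $n=3$, the last inequality in (4.7) is the second- and third-order condition of [4, Thm. 6.1].

*Proof of Theorem 4.1.* We verify MC in four steps.

*Step 1: the fixed data.* Choose $\kappa'>\kappa_p$, $0<\rho'<\rho$ and $\theta\in(0,1)$ so that, with $\rho''=(1-\theta)^p\rho'$, we have $\kappa:=\kappa'/\rho''<4^{-p}$.

Take $\rho_1>\rho'$ and a compact $C$ with $\rho_1\mathbb B\subset\pi_\psi\Omega+C$. Take $\varepsilon>0$ with $(1-\varepsilon)\rho_1>\rho'$. There is a finite-dimensional subspace $\mathscr W_0$ containing $\pi_\psi c_n$ such that $C\subset\mathscr W_0+\varepsilon\rho_1\mathbb B$. By iteration, each $w\in\rho_1\mathbb B$ satisfies $Qw=\sum_{i\ge0}\varepsilon^iQ\pi_\psi a_i$ with $a_i\in\Omega$. Since $(1-\varepsilon)\sum\varepsilon^ia_i\in\Omega$, it follows that
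$$\rho'\mathbb B\subset Q\pi_\psi\Omega\quad\text{in }\mathscr W/\mathscr W_0.\tag{4.8}$$
Define
$$K=c_n+\Phi_1(\operatorname{cone}M)+\operatorname{cone}\Omega.$$
Part (a) of MC holds with $K_1=c_n+\Omega$.

By (4.5) there are $z_0=\phi(\bar e),z_1,\dots,z_{n-1}\in Z$ such that $\pi_\phi c_i-z_i\in\operatorname{span}\{z_j:j<i\}$. Put $Y=z_1+\dots+z_{n-1}$. For each $\sigma>0$ and all sufficiently small $\alpha>0$,
$$\sum_{i<n}\alpha^{i-n}\pi_\phi c_i=\sum_{i<n}\alpha^{i-n}(1+O(\alpha))z_i\in\sigma(\phi(\bar e)+Y)+Z.\tag{4.9}$$

*Step 2: the map $\Theta$.* Let $S,\sigma,N,\eta$ be as in part (b). For a common $b>0$, write the vertices of $S$ as $c_n+\Phi_1x_i+ba_i$, with $x_i\in bM$ and $a_i\in\Omega$. Let $\mu$ denote the barycentric coordinates of $h\in S$.

For small $\alpha$, apply Definition 4.1 with $F=y(\alpha)+\alpha^n\operatorname{co}\{x_i\}$ and $t=(b\alpha^n)^{1/p}$. The tolerance in (4.2) can be made to tend to $0$ with $\alpha$. Then
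$$x_h=y(\alpha)+\alpha^n\sum_i\mu_ix_i+(b\alpha^n)^{1/p}v(\mu)$$
is continuous in $h$ and satisfies, uniformly on $S$,
$$T(x_h)=\sum_{i<n}\alpha^ic_i+\alpha^nh+o(\alpha^n).\tag{4.10}$$

Put $\varepsilon_0=\theta^p\rho'/2$ and $m_0=\varepsilon_0+\sup_{a\in\Omega}|a|$. For $s>0$, to be fixed shortly, put $\tau=(s\alpha^n)^{1/p}$. Let $U$ consist of the pairs $(v,\lambda)\in\mathscr X\times[0,1]$ such that
$$v\in\lambda M,\qquad|T(x_h+\tau v)-T(x_h)|\le m_0(\lambda\tau)^p\quad\text{for all }h\in S.\tag{4.11}$$
With the maximum metric, $U$ is complete. Its base point is $o=(0,0)$, and $d((v,\lambda),o)=\lambda$. Define
$$\Theta(h,v,\lambda)=\bar e+x_h+\tau v.$$

The vector $x_h+\tau v$ is a nonnegative combination of points of $M$ whose coefficients have sum $O(\alpha)$, because $p\le n$. For small $\alpha$ it therefore lies in $M$ and has norm $O(\alpha)$. Thus $\Theta$ maps into $E$ and (2.5) holds. By (4.1), (4.10) and (4.11),
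$$\Big|\alpha^{-n}(\phi,\psi)\circ\Theta(h,v,\lambda)-\sum_{i<n}\alpha^{i-n}c_i-h\Big|\le m_0s+o(1)$$
uniformly on $S\times U$. Fix $s$ sufficiently small. Then (4.5) and (4.9) give (2.3), (2.4) and (2.6) for all small $\alpha$, with $\gamma=\alpha^{-n}$ and $Az=\alpha^{-n}z$.

*Step 3: the remainder.* Put $\delta=1/(\rho''\tau^p)$ and
$$L(h,v,\lambda)=\delta Q\pi_\psi\big(T(x_h+\tau v)-T(x_h)\big).$$
Then
$$R(h,v,\lambda)=\delta Q\pi_\psi T(x_h)+\delta Q\,r(x_h+\tau v).$$
Since $Q\pi_\psi h=0$, both terms tend to $0$ uniformly as $\alpha\to0$. This gives (2.7).

The first term has compact range. If $(h,v,\lambda)\in S\times C^t$ with $C$ compact, then $x_h+\tau v$ lies within $t\tau$ of a fixed compact set. For small $\alpha$, (4.3) therefore gives $\chi(R(S\times C^t))\le\delta\kappa'(t\tau)^p=\kappa t^p$. This is (2.8).

*Step 4: the corrector.* Take $\alpha$ so small that $\tau$ and all the norms $|x_h+\tau v|$ are at most the number $\tau_0$ that Definition 4.1 assigns to $\varepsilon_0$. Let $P,t,h,w$ and $\xi=(v,\lambda)$ be as in Definition 2.1, and put $t_1=(1-\theta)t$.

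The function $\hat w=w/(\delta(t_1\tau)^p)$ has values in $\rho'\mathbb B$. By (4.8) and a finite partition of unity, there are $a_0,\dots,a_m\in\Omega$ and a continuous $\mu:P\to\Delta^m$ with
$$\Big|\hat w-Q\pi_\psi\sum_i\mu_ia_i\Big|\le\varepsilon_0.$$
Apply Definition 4.1 to these points, the step length $t_1\tau$ and the compact set $\{x_{h'}:h'\in S\}+\tau v(P)$. Call the resulting map $v^*$, and put
$$\xi^*=(v+t_1v^*\circ\mu,\ \lambda+t_1).$$
Since $\lambda^p+t_1^p\le(\lambda+t_1)^p$, this map takes values in $U$. Moreover,
$$d(\xi^*,\xi)\le(1-\theta)t,\qquad d(\xi^*,o)\le1-\theta t,$$
$$|L(h,\xi)+w-L(h,\xi^*)|\le2\varepsilon_0\delta(t_1\tau)^p=(\theta t)^p.$$
As in Graves's iteration, repeat the construction with $\xi^*$, $\theta t$ and this residual in place of $\xi$, $t$ and $w$. The step lengths have sum at most $t$, and the residuals tend to $0$. The uniform limit is the map $\xi'$ required by Definition 2.1.

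MT now provides $l$. Nonnegativity on $K$ gives (4.6) and $l(c_n)\ge0$. The numbers $l_\phi(z_i)$ are nonpositive and have sum zero, so they all vanish. This gives the rest of (4.7). $\square$

## 5. Applications to nonlinear programming

We keep the assumptions of § 4 and give criteria for the two parts of Condition 4.1.

**Proposition 5.1.** *Suppose that near $0$ the remainder $r$ is the restriction of $r_1+r_2$, where $r_1$ has relatively compact range and $r_2$ is of class $C^p$ on a ball about $0$, with $r_2^{(p)}(0)=0$. Suppose also that, for $1\le i<p$ and all $x$ in this ball, $v\mapsto r_2^{(i)}(x)(v,\dots,v)$ maps $\mathbb B$ into a compact set. Then $\kappa_p=0$.*

*Proof.* Given $\varepsilon>0$, choose $\tau_1$ so that the hypotheses hold and $|r_2^{(p)}|\le\varepsilon$ on $2\tau_1\mathbb B$. In (4.3) we may assume $F\subset2\tau_1\mathbb B$: if $t\ge\tau_1$, replace $F$ by $\{0\}$, and otherwise intersect it with that ball.

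Expand $r_2$ to order $p-1$ about the points of $F$. The derivatives are norm continuous on the compact set $F$, so the values of these expansions form a relatively compact set. The errors have norm at most $\varepsilon t^p$. Hence (4.3) holds with $s=2\varepsilon$. $\square$

For $p=1$ there is no condition on lower derivatives. Also, $\operatorname{cl}\Phi_1(M)$ is free of order $1$, as is seen by taking $v$ affine in $\mu$. Theorem 4.1 thus includes the smooth case in which the linearized constraint has finite codimension. We turn to $p=2$, where no such assumption on the linearization is made.

Let $E=\mathscr X$ be a Hilbert space and $n\ge2$. Consider the weakly null sequences $v_j\in\mathbb B$ such that $|T'(x)v_j|\to0$ for every $x$. If each $T'(x)$ is compact, all weakly null sequences in $\mathbb B$ qualify. Let $\Omega_0$ be the set of norm limits of $\Phi_2(v_j,v_j)$ along such sequences, and let $\Omega$ be its closed convex hull.

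**Theorem 5.1.** *This set $\Omega$ is free of order $2$. Consequently, if $\bar e$ solves OP and $\kappa_2<\rho/16$, then the conclusion of Theorem 4.1 holds.*

*Proof.* Points of $\Omega$ can be approximated by convex combinations of points of $\Omega_0$. It therefore suffices to verify (4.2) for $a_0,\dots,a_m\in\Omega_0$. Uniformly for $|v|\le1$,
$$T(x+tv)-T(x)=tT'(x)v+t^2\Phi_2(v,v)+O\big(t^2(|x|+t)\big).$$
Choose $\tau_0$ so that the last term is at most $\varepsilon t^2/2$, and fix $F$ and $t$.

For a qualifying sequence, $T'(x)v_j\to0$ uniformly on $F$. Comparing coefficients of the polynomials $s\mapsto T'(sx)v_j$ also shows that $\Phi_2(x,v_j)\to0$ for each $x$. We may therefore choose terms $u_0,\dots,u_m$ successively from sequences defining $a_0,\dots,a_m$ so that all the quantities
$$\sup_{x\in F}|T'(x)u_i|,\quad|\Phi_2(u_i,u_i)-a_i|,\quad|\Phi_2(u_i,u_j)|,\quad|\langle u_i,u_j\rangle|\qquad(i\ne j)$$
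are as small as we wish. Put $u(\mu)=\sum_i\sqrt{\mu_i}\,u_i$. Then $|u(\mu)|$ exceeds $1$ by an arbitrarily small amount, and $v=u/\max\{1,|u|\}$ satisfies (4.2). $\square$

*Example 5.1.* Let $\mathscr X$ be the Hilbert space of pairs of Hilbert–Schmidt operators on $\ell^2$, and let $\mathscr W$ be the trace class. Minimize a real function $\phi_0$ subject to
$$\psi(u,v)=u^*v-b+g(u,v)=0.$$
Let $\bar e=(\bar u,\bar v)$ be a solution at which $\phi_0$ has a second-order expansion. Assume that $g$ is continuous, maps bounded sets into compact sets, and satisfies $g(\bar e+x)=o(|x|^2)$. Then $\kappa_2=0$.

The derivative $\psi'(\bar e)(u,v)=\bar u^*v+u^*\bar v$ is never onto. Indeed, the functional that reads the $j$th diagonal entry has norm one, while its composition with $\psi'(\bar e)$ tends to $0$ in norm. If $\bar u$ is injective, the range is dense, and hence not closed.

By polar decomposition, each $w$ of trace norm at most $1/2$ equals $u^*v$ with $(u,v)\in\mathbb B$. Let $\Sigma$ be the unilateral shift. The pairs $(\Sigma^ju,\Sigma^jv)$ are weakly null and have the same product $w$. They form a qualifying sequence, because $\Sigma^{*j}x\to0$ in Hilbert–Schmidt norm for every Hilbert–Schmidt $x$. Along a subsequence the cost component of $\Phi_2$ converges as well. Thus $\frac12\mathbb B\subset\pi_\psi\Omega$.

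Theorem 5.1 applies, and the second inequality in (4.6) excludes $l_\phi=0$. Hence there is a continuous multiplier with $\phi_0'(\bar e)+l_\psi\circ\psi'(\bar e)=0$.

## 6. Sharpness of the hypotheses

In this section $p\ge2$ is an integer. The problems have a scalar cost and no inequality constraint. They are solved by $\bar e=0$ and satisfy the standing assumptions of § 4 for every $n\ge p$.

**Theorem 6.1.** *There are such a problem and a set $\Omega$, free of order $p$, for which $\rho=1$ and $\kappa_p\le4^{-p}$, but no nonzero $l$ satisfies* (4.6).

The strict inequality in (4.4) is therefore needed. The proof of Theorem 4.1 verifies (a) and (b) for any $\kappa>\kappa_p/\rho$, so $4^{-p}$ cannot be replaced by a larger number in MC either.

**Theorem 6.2.** *Let $\bar m\ge0$ be an integer. There are such a problem and a set $\Omega$ satisfying Definition 4.1 for all $m\le\bar m$, for which $\rho>0$ and $\kappa_p=0$, but no nonzero $l$ satisfies* (4.6).

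We first build the spaces for Theorem 6.1. Put $\nu=p\exp(1)$. Consider the Banach space of sequences $w=(w_m)_{m\ge1}$ of measurable functions on $(0,1)$, identified almost everywhere, for which
$$|w|=\nu\sup_{0<a<1}a^p\int_a^1\sup_m|w_m(s)|\,\frac{ds}s<\infty.\tag{6.1}$$
Since $\sup_{0<a<t}\nu a^p\log(t/a)=t^p$, we have
$$\sup_m|w_m|\le\mathbf 1_{(0,t)}\quad\Longrightarrow\quad|w|\le t^p.\tag{6.2}$$

Let $\mathscr W$ be the closed span of the sequences whose only nonzero component is an indicator $\mathbf 1_{(0,t)}$, $0<t\le1$. Each such sequence is a $\nu$-Lipschitz function of $t$, so $\mathscr W$ is separable. Choose a dense sequence $(w^i)$ in its unit ball with $w^i_m=0$ for $m>i$.

Let $X$ be the $\ell^1$-sum of the spaces $(\mathbb R^m,|\cdot|_p)$, $m\ge1$. For $x=(x_m)\in X$, put
$$\Pi_m(x_m)=\sum_{i\le m}x_{mi}^p\,w^i,\qquad\Pi(x)=\sum_m\Pi_m(x_m).$$
Then $|\Pi_m(x_m)|\le|x_m|^p$, and $\Pi$ is a continuous $p$-homogeneous polynomial. Finally, put $t_0(x)=1$ and $t_m(x)=\sum_{i\ge m}|x_i|$ for $m\ge1$. Define $G(x)$ to be the sequence whose $m$th component is the indicator of $\{s\in(0,1):s<t_{m-1}(x)\}$.

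**Lemma 6.1.** *The map $G:X\to\mathscr W$ is continuous, $|G|\le1$, and $\chi(G(F^t))\le t^p$ for compact $F$ and $t>0$. If $q>4^{-p}$, the equation $\Pi(x)=qG(x)$ has no solution.*

*Proof.* Let $G^m$ retain the first $m$ components of $G$. It is continuous and has relatively compact range. The components of $(G-G^m)(x)$ lie between $0$ and $\mathbf 1_{(0,t_m(x))}$. Each $t_m$ is $1$-Lipschitz and $t_m(x)\to0$, so (6.2) shows that $G$ maps continuously into $\mathscr W$. It also shows that $|G|\le1$.

For large $m$ we have $t_m\le t+\varepsilon$ on $F^t$. By (6.2), the set $(G-G^m)(F^t)$ then has diameter at most $(t+\varepsilon)^p$. This proves the bound on $\chi$.

For the last assertion we need an elementary inequality. Put $z_*=\exp(1/p)$ and
$$\Gamma(z)=\min_{u\ge1}\Big(\log u+\frac{z^p}{\nu u^p}\Big)=\begin{cases}z^p/\nu,&0\le z\le z_*,\\ \log z,&z\ge z_*.\end{cases}$$
We claim that $\Gamma(4y)\le-\log(1-y)$ for $0<y<1$. If $4y\ge z_*$, this is the inequality $4y(1-y)\le1$. For smaller $y$, observe that $z_*/4<1/2$ and that $y^p/(-\log(1-y))$ increases on $(0,1/2]$, since its logarithmic derivative is at least $p/y-1/(y(1-y))\ge0$. The claim follows.

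Now let $c=q^{-1/p}<4$. The continuous function $\Gamma(cy)/(-\log(1-y))$ is less than $1$ on $(0,1)$ and tends to $0$ at both ends. Hence there is $\lambda\in(0,1)$ with
$$\Gamma(cy)\le-\lambda\log(1-y),\qquad0\le y<1.\tag{6.3}$$

Suppose that $\Pi(x)=qG(x)$. Write $t_i=t_i(x)$ and $f_i=c^p\sup_m|(\Pi_i(x_i))_m|$. By (6.1),
$$\int_b^1f_i\,\frac{ds}s\le\frac1\nu\Big(\frac{c|x_i|}b\Big)^p,\qquad0<b<1.\tag{6.4}$$
For $s\in(0,1)$, let $m\ge1$ be the least index with $t_m\le s$. The $m$th component of $G(x)$ equals $1$ at $s$, and only the terms $\Pi_i(x_i)$ with $i\ge m$ contribute to that component. Thus, for almost every $s$,
$$1\le\sum_{i:\,t_i\le s}\min\{1,f_i(s)\}.$$

Fix $a\in(0,1)$ and integrate over $(a,1)$ against $ds/s$. The $i$th integral starts at $b_i=\max\{a,t_i\}$. For $u\ge1$, bound its integrand by $1$ below $ub_i$ and use (6.4) above $ub_i$. Minimizing over $u$ gives
$$\log\frac1a\le\sum_{i:\,t_i<1}\Gamma\Big(\frac{c|x_i|}{b_i}\Big).$$

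If $t_{i+1}\ge a$, then (6.3) bounds the $i$th term by $\lambda\log(t_i/t_{i+1})$. These terms have sum at most $\lambda\log(1/a)$. At most one index has $t_{i+1}<a\le t_i$, and it contributes at most $c^p/\nu$. The indices with $t_i<a$ satisfy $\sum|x_i|<a$, so together they also contribute at most $c^p/\nu$. Therefore
$$(1-\lambda)\log(1/a)\le2c^p/\nu,$$
which is false for small $a$. $\square$

*Proof of Theorem 6.1.* Let $E=\mathscr X=\mathbb R\times X$, with the sum norm. Put $\phi_0(\zeta,x)=\zeta$ and $\psi=\Pi+r$, where $r(0,x)=0$ and
$$r(\zeta,x)=-(4^{-p}+|\zeta|)\,\beta^p\,G(x/\beta),\qquad\beta=\exp(-\zeta^{-2}),\quad\zeta\ne0.$$
The map $r$ is continuous and vanishes to every order at the origin, so $T(\zeta,x)=(\zeta,\Pi(x))$. By Lemma 6.1 and homogeneity, every feasible point has $\zeta=0$. Hence the origin solves OP.

The set $\Omega=\{0\}\times\mathbb B$ is free of order $p$. To see this, approximate given points of $\mathbb B$ by $w^{i_0},\dots,w^{i_m}$ with distinct indices. Let $v(\mu)$ have the entries $\mu_j^{1/p}$ in positions $i_j$ of a single block, and zeros elsewhere. Then $|v(\mu)|=1$. As the index of the block tends to infinity,
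$$\Pi(x+tv(\mu))-\Pi(x)\to t^p\sum_j\mu_jw^{i_j}$$
uniformly in $\mu$ and on compact sets of $x$. Since $\mathscr W$ is infinite-dimensional, $\rho=1$.

To estimate $\kappa_p$, let $D=F^t\cap\tau_1\mathbb B$ and $\varepsilon>0$. The points of $D$ with sufficiently small $|\zeta|$ have an image under $r$ of diameter at most $\varepsilon$. Divide the remaining values of $\zeta$ into finitely many short intervals, and fix a value $\beta_0$ of $\beta$ on each. If the intervals are short enough, then on each of them $x/\beta$ stays within $(1+\varepsilon)t/\beta_0$ of a compact set. The scalar $(4^{-p}+|\zeta|)\beta^p$ also stays within $\varepsilon$ of a constant not exceeding $(4^{-p}+\tau_1)\beta_0^p$. Lemma 6.1 gives
$$\chi(r(D))\le(4^{-p}+\tau_1)(1+\varepsilon)^pt^p+2\varepsilon.$$
Letting $\varepsilon\to0$ and then $\tau_1\to0$ yields $\kappa_p\le4^{-p}$.

Finally, $\Phi_1(\zeta,x)=(\zeta,0)$. The first inequality in (4.6) forces $l_\phi=0$, and the second forces $l_\psi=0$. $\square$

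For Theorem 6.2 we use two facts about separable metric spaces [14, Chaps. III and VI]. A countable union of closed sets of dimension at most $m$ has dimension at most $m$. In a space of dimension at most $m$, every continuous map from a closed subset into the $m$-sphere extends continuously to the whole space.

*Proof of Theorem 6.2.* Let $E$ be the unit ball of $\mathbb R\times\ell^1$, with the sum norm, and let $\mathscr W=\ell^2$. Choose $(w^i)$ dense in the unit ball of $\ell^2$, and put $\Pi(x)=\sum_ix_i^pw^i$ and $T(\zeta,x)=(\zeta,\Pi(x))$.

Let $c=(\bar m+1)^{1-p}$ and $\Omega=\{0\}\times c\mathbb B$. For $m\le\bar m$, a vector with entries $(c\mu_j)^{1/p}$, $0\le j\le m$, has $\ell^1$-norm at most $1$. Placing these entries at suitable distant positions proves (4.2). Also $\rho\ge c$.

Put $\eta_j=\exp(-4^j)$ and choose integers $m_j>p/\eta_j$. Let $J_j$ be the orthogonal projections of $\ell^2$ onto mutually orthogonal subspaces $H_j$ of dimension $m_j+1$. Define $s_j:\ell^1\to\ell^1$ by
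$$s_j(x)_i=\operatorname{sgn}(x_i)\max\{0,\,|x_i|-1/m_j\}.$$
This map is continuous. It sends the unit ball into the set $X_j$ of vectors with at most $m_j$ nonzero entries, which has dimension at most $m_j$. Since $p\ge2$,
$$|\Pi(x)-\Pi(s_j(x))|\le\frac p{m_j}\sum_i|x_i|^{p-1}<\eta_j,\qquad|x|\le1.\tag{6.5}$$

On the closed subset of $X_j$ where $|J_j\Pi|\ge\eta_j$, consider the map $J_j\Pi/|J_j\Pi|$. Extend it to a continuous map $g_j$ from $X_j$ into the unit sphere of $H_j$. Then
$$|J_j\Pi+2\eta_jg_j|\ge\eta_j\quad\text{on }X_j.\tag{6.6}$$
On the closed subset this holds because the two terms have the same direction. Elsewhere it follows from the triangle inequality.

Choose continuous functions $\vartheta_j:\mathbb R\to[0,1]$ that vanish for $|\zeta|\le2^{-j-1}$ and equal $1$ for $|\zeta|\ge2^{-j}$. Put $\phi_0(\zeta,x)=\zeta$ and $\psi=\Pi+r$, where
$$r(\zeta,x)=\sum_j2\eta_j\vartheta_j(\zeta)\,g_j(s_j(x)).$$
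The map $r$ is continuous and vanishes to every order at the origin. Its range is relatively compact, so $\kappa_p=0$.

If $(\zeta,x)\in E$ and $\zeta\ne0$, then $\vartheta_j(\zeta)=1$ for some $j$, and (6.5) and (6.6) give $J_j\psi(\zeta,x)\ne0$. Hence the origin solves OP. As in the preceding proof, (4.6) forces $l=0$. $\square$

## 7. Concluding remarks

The multiplier rule of [4] remains valid for a Banach-valued equality constraint if the variations have finite codimension and the constraint is a corrector of order $p$ plus a continuous remainder satisfying (2.7) and (2.8).

The value $4^{-p}$ reflects a delay in Lemma 3.3. The directions in which the remainder must be cancelled become known only after the preceding family of steps has been fixed. If the remaining length $t$ shrinks by a factor $\theta$ at each step, a step of length $(1-\theta)\theta t$ must absorb an error of size $\kappa t^p$. The best choice is $\theta=1/2$, and Theorem 6.1 shows that no other method gives a larger constant for integers $p\ge2$.

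Two limits of these results should be noted. First, the constant is optimal over all Banach spaces. No optimality is claimed for $p=1$, or for the constant $1/16$ in the Hilbert space setting of Theorem 5.1. Second, as in [4], the multiplier may depend on the critical direction and its cost component may vanish. The refinements for abnormal smooth problems in [1] and [15] are not contained in the theorems above.

## References

[1] E. R. Avakov, A. V. Arutyunov and A. F. Izmailov, *Necessary conditions for an extremum in a mathematical programming problem*, Proc. Steklov Inst. Math., 256 (2007), pp. 2–25.

[2] A. Ben-Tal and J. Zowe, *A unified theory of first- and second-order conditions for extremum problems in topological vector spaces*, Math. Programming Stud., 19 (1982), pp. 39–76.

[3] H. Bercovici, C. Foiaş and C. Pearcy, *Dual Algebras with Applications to Invariant Subspaces and Dilation Theory*, American Mathematical Society, Providence, RI, 1985.

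[4] D. S. Bernstein, *A systematic approach to higher-order necessary conditions in optimization theory*, SIAM J. Control Optim., 22 (1984), pp. 211–238.

[5] R. Cibulka, M. Fabian and A. Y. Kruger, *On semiregularity of mappings*, arXiv:1711.04420.

[6] N. D. Cuong, *Lyusternik–Graves theorem for Hölder metric regularity*, arXiv:2311.16731.

[7] G. Darbo, *Punti uniti in trasformazioni a codominio non compatto*, Rend. Sem. Mat. Univ. Padova, 24 (1955), pp. 84–92.

[8] K. Fan, *Fixed-point and minimax theorems in locally convex topological linear spaces*, Proc. Nat. Acad. Sci. U.S.A., 38 (1952), pp. 121–126.

[9] H. Frankowska, *Some inverse mapping theorems*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 7 (1990), pp. 183–234.

[10] B. D. Gel'man, *On a class of operator equations*, Math. Notes, 70 (2001), pp. 494–501.

[11] B. D. Gel'man, *The solution set of a class of equations with surjective operators*, Funct. Anal. Appl., 49 (2015), pp. 60–63.

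[12] L. M. Graves, *Some mapping theorems*, Duke Math. J., 17 (1950), pp. 111–114.

[13] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control, 12 (1974), pp. 229–236.

[14] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton Univ. Press, Princeton, NJ, 1941.

[15] U. Ledzewicz and H. Schättler, *High-order approximations and generalized necessary conditions for optimality*, SIAM J. Control Optim., 37 (1998), pp. 33–53.

[16] F. Lempio and J. Zowe, *Higher order optimality conditions*, in Modern Applied Mathematics: Optimization and Operations Research, B. Korte, ed., North-Holland, Amsterdam, 1982, pp. 147–193.

[17] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[18] X. Liu, Q. Lü, H. Zhang and X. Zhang, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, arXiv:2102.00652.

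[19] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math., 60 (1954), pp. 383–396.

[20] L. W. Neustadt, *A general theory of extremals*, J. Comput. System Sci., 3 (1969), pp. 57–92.

[21] T. Roubal, *Anisotropic higher-order semiregularity of degenerate generalized equations*, arXiv:2607.29114.
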